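\documentclass[a4paper,12pt,reqno]{amsproc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Lem]{Definition}
\theoremstyle{remark}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\Bars}{\mathbf{Bar}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mrd}{\mathrm{d}}
\newcommand{\Sig}{\operatorname{S}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\db}{\mathsf{d}_{\mathrm{b}}}
\newcommand{\dL}{\mathsf{d}_{\Lambda}}
\newcommand{\lsc}{\mathrm{L}}
\newcommand{\ilsc}{\mathrm{iL}}

\title[Uniform universality and finite truncation]{Uniform universality and finite truncation\\ for signature features of barcodes}
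\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Signature features of barcodes are known to be universal and characteristic on compact sets, provided that all levels of the signature are kept. We remove each of these restrictions for time-augmented landscapes. First, level $M$ of the signature approximates every Lipschitz function of the landscape uniformly on the whole non-compact space of barcodes in $[0,1]$, with error $M^{-1/2}$ up to a logarithmic factor. The exponent is optimal. Second, the Gaussian signature kernel of the landscape, truncated at level $M$, is universal on barcodes with at most $n$ bars if and only if $M\ge 2n$. Over arbitrary compact sets, its worst-case error for bottleneck-Lipschitz functions has exact order $1/M$.
\end{abstract}

\maketitle

\section{Introduction}

Persistent homology summarizes the shape of a data set by a \emph{barcode}, that is, a finite multiset of intervals. In order to learn from barcodes with linear methods, Chevyrev, Nanda and Oberhauser~\cite{CNO} turn each barcode into a path and use the signature of that path as a feature. Their main theorem~\cite[Sec.~5]{CNO} concerns a compact set of barcodes, taken modulo tree-like equivalence of the paths. On such a set, linear functionals of the signature approximate every continuous function, the expected signature determines every probability law, and the associated kernel has both properties as well.

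Compactness is a serious restriction. The space $\Bars$ of barcodes in $[0,1]$ is not even totally bounded, since the barcodes consisting of $j=1,2,\ldots$ copies of $[0,1)$ lie at mutual distance $1/2$. Moreover, the theorem needs all levels of the signature. The level required for a given accuracy is unspecified, and could grow with the number of bars.

\subsection*{Uniform approximation and finite truncation}
Let $\Phi=(\Phi_0,\Phi_1,\ldots)$ be the signature of the integrated landscape, with time added as a coordinate. We measure distances by the supremum distance $\dL$ between landscapes, which is the distance used in the stability theorem for this embedding~\cite[Sec.~3.1]{CNO}. Theorem~\ref{thm:main} shows that $\Phi$ is
\begin{description}
\item[uniformly universal] for every $1$-Lipschitz $f:\Bars\to\RR$ and every $M\ge2$ there is a linear functional $\ell$ with
\[
\sup_{B\in\Bars}|f(B)-\langle\Phi_M(B),\ell\rangle|\le C\,\frac{(\log M)^{3/2}}{\sqrt M},
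\]
where $C$ is an absolute constant.
\item[quantitatively characteristic] the expectation of $\Phi_M$ determines any law on $\Bars$ up to a Wasserstein error of the same order, with no assumption on its support or on the number of bars.
\end{description}
In both statements the worst-case error is at least $1/(12\sqrt M)$.

The kernels used in the experiments of~\cite{CNO} first lift the path by a Gaussian non-linearity and then truncate the signature. For these kernels, Theorem~\ref{thm:kernel} and Corollary~\ref{cor:threshold} give
\begin{description}
\item[a sharp threshold] the truncated kernel of the landscape is universal, or equivalently characteristic, on barcodes with at most $n$ bars if and only if $M\ge2n$. For the integrated landscape, $M\ge 2n$ is necessary and $M\ge4n$ is sufficient.
\item[a sharp rate] on every compact subset of $\Bars$, functions which are $1$-Lipschitz for the bottleneck distance are approximated with error $O(1/M)$. The constant does not depend on the set, and the order is optimal.
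\end{description}
It was suggested in~\cite[Sec.~6]{CNO}, on experimental grounds, that the non-linearity lowers the required truncation level. The gap between $M^{-1/2}$ and $M^{-1}$ proves this for landscapes.

\subsection*{Related work}
Several extensions of signature universality beyond compact sets are known. Chevyrev and Oberhauser~\cite{CO} normalize the signature, and obtain density in the strict topology together with characteristicness for finite regular Borel measures. Cuchiero, Schmocker and Teichmann~\cite{CST} obtain density in weighted norms. Cox, Khedher and Maessen~\cite{CKM} approximate weak-$*$ continuous functions on bounded sets of infinite-dimensional paths. These results rest on versions of the Stone--Weierstrass theorem and give no rate. They control the unweighted error only on sets which are compact for a topology in which the target is continuous. In particular, they do not give uniform approximation of the Lipschitz function that takes the value $(-1)^j/4$ on the barcodes above. Horvath et al.~\cite{HSSWZ} prove $L^2$ rates for smooth functionals of finite-dimensional diffusions. On the side of barcodes, Perea, Munch and Khasawneh~\cite{PMK} approximate continuous functions on compact sets by means of template functions, and Galgano, Harrington and Tolosa~\cite{GHT} study the injectivity and stability of discrete signatures of landscapes.

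We borrow several ideas. That the signature of a monotone path is the law of a random word was used for signature inversion by Chang, Duffield, Ni and Xu~\cite{CDNX}. Lemma~\ref{lem:coin} is amplitude estimation~\cite{BHMT}, read as a statement about polynomials in the manner of~\cite{BBCMW}. The lower bounds use the classical fact that parity is orthogonal to polynomials of lower degree, cf.~\cite{MP}. Lemma~\ref{lem:long} passes through polynomials in sums over bars, as in~\cite{ACC,PMK}.

\section{Background}

\subsection{Barcodes and landscapes}
Let $\Bars$ be the set of finite multisets of bars $[b,d)$ with $0\le b<d\le1$. Any other bounded window can be rescaled to this one. The \emph{half-length} of a bar is $(d-b)/2$. The \emph{bottleneck distance} $\db(B,B')$ is the least $\epsilon$ for which there is a partial matching of $B$ with $B'$ such that corresponding endpoints of matched bars differ by at most $\epsilon$, and unmatched bars have half-length at most $\epsilon$.

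The \emph{tent} of $[b,d)$ is the function $t\mapsto\max\{0,\min\{t-b,d-t\}\}$. For $k\ge1$, the \emph{landscape function} $\lambda_k(t)=\lambda^B_k(t)$ is the $k$-th largest value at $t$ of the tents of $B$, or zero if $B$ has fewer than $k$ bars~\cite{Bub15}. Each $\lambda_k$ is $1$-Lipschitz with values in $[0,1/2]$. With the rank function $r_B(u,v)=\#\{[b,d)\in B: b<u,\ d>v\}$, we have
\begin{equation}\label{eq:rank}
\lambda_k(t)>y\iff r_B(t-y,t+y)\ge k\qquad(k\ge1,\ y\ge0).
\end{equation}
The \emph{landscape distance}
\[
\dL(B,B')=\sup_{k,t}|\lambda^B_k(t)-\lambda_k^{B'}(t)|
\]
is a metric, and $\dL\le\db$ by~\cite[Thm.~13]{Bub15}. The set $\Bars_n$ of barcodes with at most $n$ bars is a continuous image of the $n$-th power of a closed triangle. It is therefore compact, and both metrics give it the same topology. As $\Bars=\bigcup_n\Bars_n$, the two metrics define the same standard Borel structure on $\Bars$.

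\subsection{Signatures}
The signature of a Lipschitz path $x:[0,1]\to E$ in a Banach space consists of $\Sig_0(x)=1$ and
\[
\Sig_m(x)=\int_{0<t_1<\cdots<t_m<1}\mrd x(t_1)\otimes\cdots\otimes\mrd x(t_m)\in E^{\otimes m}.
\]
We use two standard facts~\cite[Ch.~2]{LCL}. By \emph{Chen's identity}, the signature of a concatenation is the tensor product of the signatures. By the \emph{shuffle identity}, if $\ell_i$ lies in the algebraic tensor power $(E')^{\otimes m_i}$ for $i=1,2$, then there is $\ell\in(E')^{\otimes(m_1+m_2)}$ with $\langle\Sig_{m_1}(x),\ell_1\rangle\langle\Sig_{m_2}(x),\ell_2\rangle=\langle\Sig_{m_1+m_2}(x),\ell\rangle$ for all $x$.

\section{From barcodes to random words}

Write $\NN_0=\{0,1,\ldots\}$ and set $\lambda_0\equiv1$. The time-augmented integrated landscape of $B$ is the path
\[
\iota_\ilsc(B)(t)=\Big(\int_0^t\lambda_k(s)\,\mrd s\Big)_{k\in\NN_0},
\]
whose coordinate $0$ is time. Its velocity is a non-increasing sequence which starts at $1$ and is eventually zero. Hence
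\[
\pi_t(k)=\lambda_k(t)-\lambda_{k+1}(t)
\]
is a probability distribution on the alphabet $\NN_0$, with tails $\pi_t(\{k,k+1,\ldots\})=\lambda_k(t)$.

\begin{Def}
Let $V$ be the Banach space of null sequences $(v_k)_{k\in\NN_0}$ with finite norm $\|v\|=\sum_k|v_k-v_{k+1}|$. The \textbf{feature map} at level $m$ is
\[
\Phi_m=\Sig_m\circ\,\iota_\ilsc:\Bars\to V^{\otimes m},
\]
where $V^{\otimes m}$ is the completed projective tensor power.
\end{Def}

These are the same iterated integrals as in~\cite{CNO}, where the paths are placed in $\ell^\infty$. The two norms agree on the non-increasing null sequences, so the paths also have the same length. The choice of norm only decides which functionals are continuous; see Remark~\ref{rem:norm}.

Taking successive differences identifies $V$ with $\ell^1(\NN_0)$, and $V^{\otimes m}$ with $\ell^1(\NN_0^m)$. Thus $(V^{\otimes m})'$ is the space of bounded functions on words of length $m$.

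\begin{Lem}\label{lem:word}
Let $t_1<\cdots<t_m$ be the order statistics of $m$ independent uniform points of $[0,1]$. Given these, let $W_m(B)$ be a word of independent letters with laws $\pi_{t_1},\ldots,\pi_{t_m}$. Then $m!\,\Phi_m(B)$ is the law of $W_m(B)$. Moreover, $\Phi_m$ is bounded and $\dL$-continuous.
\end{Lem}

\begin{proof}
In difference coordinates the velocity of the path is $\pi_t$, so
\[
\Phi_m(B)(w)=\int_{t_1<\cdots<t_m}\pi_{t_1}(w_1)\cdots\pi_{t_m}(w_m)\,\mrd t_1\cdots\mrd t_m.
\]
The order statistics have density $m!$ on the simplex. This gives the first claim, and $\|\Phi_m(B)\|=1/m!$. If $B\in\Bars_n$ and $B'$ is arbitrary, then $\|\pi_t^B-\pi_t^{B'}\|_{\ell^1}\le(2n+3)\dL(B,B')$ for all $t$, which gives continuity at $B$.
\end{proof}

\section{From words to estimators}

By Lemma~\ref{lem:word}, approximating $f$ amounts to finding a bounded function $g$ on words with $\EE g(W_M(B))\approx f(B)$. To do so we estimate the tails of $\pi_t$ from the letters near time $t$. Empirical tails of $n$ letters have error of order $n^{-1/2}$, which is too large for our purpose. However, only the expectation of $g$ matters, so we may use signed weights. This section shows that they reduce the error to nearly $n^{-1}$, whatever the size of the support.

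\subsection{Polynomial estimators}

\begin{Def}
Let $A$ be a countable alphabet and $O$ a countable set. An \textbf{estimator of degree $D$} with outcomes in $O$ is a family of functions $c_a:A^D\to\RR$, $a\in O$, such that $\sum_a|c_a(w)|\le12^D$ for all $w$, and such that
\[
P_\pi(a)=\sum_{w\in A^D}c_a(w)\,\pi(w_1)\cdots\pi(w_D)
\]
is a probability distribution on $O$ for every probability distribution $\pi$ on $A$.
\end{Def}

Probabilistic statements about the outcome always refer to $P_\pi$. Estimators can be combined like random experiments:
\begin{itemize}
\item Drawing $D$ independent letters is an estimator, with $c_a(w)=\one[a=w]$.
\item Applying a function to the outcome preserves the degree, by summing the $c_a$ over its fibres.
\item We may run an estimator $c$ of degree $D$, and then an estimator $c^{a}$ of degree $D'$ chosen according to the first outcome $a$. The result has degree $D+D'$ and coefficients $c_a(w)c^a_{a'}(w')$.
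\item Ignoring additional letters, or averaging each $c_a$ over the permutations of its arguments, does not change $P_\pi$.
\end{itemize}

\begin{Lem}\label{lem:coin}
For every integer $n\ge0$ and every $s\ge1$, there is an estimator of degree $n$ on $\{0,1\}$ with outcome $\hat q\in[0,1]$ and the following property. For every value of $q=\pi(1)$, we have $|\hat q-q|\le100s/(n+1)$ with probability at least $1-e^{-s}$.
\end{Lem}

\begin{proof}
Let $R\le10s$ be the least odd integer with $R\ge8s$, and put $N=\lfloor n/R\rfloor+1\ge(n+1)/R$. Let $\theta_j=2\pi j/N$ for $0\le j<N$. The Fej\'er kernel
\[
F(u)=\Big(\frac{\sin(Nu/2)}{N\sin(u/2)}\Big)^2
\]
is a trigonometric polynomial of degree $N-1$ with constant term $1/N$, so $\sum_jF(u-\theta_j)=1$. Write $q=(1+\cos\theta)/2$, and give the value $(1+\cos\theta_j)/2$ the probability
\[
\tfrac12\big(F(\theta-\theta_j)+F(-\theta-\theta_j)\big).
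\]
This expression is even in $\theta$, so it is a polynomial in $q$ of degree at most $N-1$.

We have $F(u)\le\pi^2/(Nu)^2$ for $|u|\le\pi$. Hence the nodes at circular distance at least $6\pi/N$ from a given point carry total weight at most $2\sum_{k\ge3}(2k)^{-2}\le1/4$. The chosen value is therefore within $3\pi/N\le100s/(n+1)$ of $q$ with probability at least $3/4$. Let $\hat q$ be the median of $R$ independent copies. By Hoeffding's inequality it satisfies the same bound with probability at least $1-e^{-R/8}\ge1-e^{-s}$. The probability $p_a(q)$ that $\hat q=a$ is a polynomial of degree at most $R(N-1)\le n$.

It remains to bound the coefficients. Write $p_a(q)=\sum_jc_{a,j}\binom njq^j(1-q)^{n-j}$, and set $c_a(w)=c_{a,j}$ when $w$ contains $j$ ones. For any signs $\epsilon_a$, the polynomial $p=\sum_a\epsilon_ap_a$ is bounded by $1$ on $[0,1]$. Thus $p(\cos^2\psi)=\sum_{|r|\le n}\gamma_re^{2ir\psi}$ with $|\gamma_r|\le1$. It follows that
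\[
\sum_{j=0}^n\Big(\sum_a\epsilon_ac_{a,j}\Big)\binom njx^{2j}y^{2n-2j}=\sum_{|r|\le n}\gamma_r(x+iy)^{n+r}(x-iy)^{n-r},
\]
because both sides are homogeneous of degree $2n$ and agree on the unit circle. Every coefficient on the right has modulus at most $(2n+1)4^n\le12^n$. Choosing the signs suitably gives $\sum_a|c_{a,j}|\le12^n$ for each $j$.
\end{proof}

\subsection{Estimating all tails}

\begin{Lem}\label{lem:tails}
Let $n\ge1$, $s\ge1$ and $L=\lceil\log_2(2n+1)\rceil$. There is an estimator of degree $(L+1)n$ on $\NN_0$ whose outcome is a sequence $\hat\lambda\in[0,1]^{\NN_0}$ such that, for every $\pi$,
\[
\sup_{k}\big|\hat\lambda_k-\pi(\{k,k+1,\ldots\})\big|\le\frac{201\,Ls}{n}
\]
with probability at least $1-10ne^{-s}$.
\end{Lem}

\begin{proof}
\emph{Step 1: reducing the alphabet.} Draw $n$ letters, called pivots. They cut $\NN_0$ into at most $2n+1$ consecutive cells, namely the pivots themselves and the gaps that remain. Realize the letters as images of independent uniform variables under the quantile function of $\pi$. The mass of a gap is then at most the largest of the $n+1$ spacings of these variables. Each spacing exceeds $s/n$ with probability at most $e^{-s}$. So all gaps have mass at most $s/n$, except with probability at most $(n+1)e^{-s}$.

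Place the cells, in increasing order and padded with empty cells, at the leaves of a complete binary tree of depth $L$. It has $2^L-1\le4n$ internal nodes. For a node $v$, let $E_v$ be the union of the cells below it and let $m_v=\pi(E_v)$. For internal $v$, let $q_v$ be the fraction of $m_v$ carried by the right child, with $q_v=0$ if $m_v=0$.

\emph{Step 2: estimating the fractions.} For each depth $0,\ldots,L-1$ we run one estimator of degree $n$, as follows. The sets $E_v$ of that depth partition $\NN_0$. Given a word $w$ of length $n$, let $w^v$ be the binary word which records, for each letter of $w$ in $E_v$, whether it belongs to the right child. With $c^{(j)}$ the estimator of degree $j$ from Lemma~\ref{lem:coin}, give the outcome $(n_v,\hat q_v)_v$ the coefficient
\[
\prod_v\one\big[|w^v|=n_v\big]\,c^{(n_v)}_{\hat q_v}(w^v).
\]
The absolute values of these coefficients sum to at most $\prod_v12^{|w^v|}=12^n$. If the letters of $w$ are independent with law $\pi$, then the lengths $|w^v|$ are multinomial, and given the lengths the $w^v$ are independent Bernoulli$(q_v)$ sequences. So we have defined an estimator. In its outcome, $n_v$ is binomial with parameters $(n,m_v)$, and given $n_v$ the value $\hat q_v$ is distributed as in Lemma~\ref{lem:coin} with degree $n_v$.

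We claim that
\begin{equation}\label{eq:node}
m_v|\hat q_v-q_v|\le200s/n
\end{equation}
except with probability at most $2e^{-s}$. This is automatic if $nm_v\le8s$. Otherwise, Chernoff's bound gives $n_v\ge nm_v/2$ except with probability at most $e^{-nm_v/8}\le e^{-s}$, and Lemma~\ref{lem:coin} gives the claim. Together with Step~1, the total probability of failure is at most $(9n+1)e^{-s}\le 10ne^{-s}$.

\emph{Step 3: reconstruction.} Fix $k$, and follow the branch from the root to the cell containing $k$. Put $G=1$ at that leaf. If $v'$ is the child of $v$ on the branch, put
\[
G_v=q_vG_{v'}\ \text{ if $v'$ is the right child},\qquad G_v=q_v+(1-q_v)G_{v'}\ \text{ otherwise}.
\]
Then $G_{\rm root}$ is the total mass of the cell containing $k$ and all later cells. It equals $\pi(\{k,k+1,\ldots\})$ if $k$ is a pivot, and otherwise differs from it by at most the mass of a gap. Define $\hat G_v\in[0,1]$ by the same recursion with $\hat q_v$ in place of $q_v$, and output $\hat\lambda_k=\hat G_{\rm root}$. In both cases of the recursion,
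\[
m_v|\hat G_v-G_v|\le m_v|\hat q_v-q_v|+m_{v'}|\hat G_{v'}-G_{v'}|.
\]
If no failure occurred, summing along the branch and using \eqref{eq:node} bounds the error by $(200L+1)s/n$, simultaneously for all $k$.
\end{proof}

\section{Statistical learning}

For Borel probability measures $\mu,\nu$ on $\Bars$, let $\mathcal W_1(\mu,\nu)$ be the supremum of $\int f\,\mrd(\mu-\nu)$ over all $f$ that are $1$-Lipschitz for $\dL$. This is the $1$-Wasserstein metric. By Lemma~\ref{lem:word}, the expectation $\EE_\mu\Phi_m$ exists for every $\mu$.

\begin{Thm}\label{thm:main}
There is an absolute constant $C$ such that the following hold for every $M\ge2$, with $\epsilon_M=C(\log M)^{3/2}M^{-1/2}$.
\begin{enumerate}
\item \textbf{(Universal)} If $f:\Bars\to\RR$ is $1$-Lipschitz for $\dL$, then there is $\ell\in(V^{\otimes M})'$ with $\|\ell\|\le12^MM!\,\|f\|_\infty$ and
\[
\sup_{B\in\Bars}|f(B)-\langle\Phi_M(B),\ell\rangle|\le\epsilon_M .
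\]
Every bounded, $\dL$-uniformly continuous function on $\Bars$ is a uniform limit of functions $\langle\Phi_M,\ell\rangle$ as $M\to\infty$.
\item \textbf{(Characteristic)} All Borel probability measures $\mu,\nu$ on $\Bars$ satisfy
\[
\mathcal W_1(\mu,\nu)\le2\epsilon_M+12^MM!\,\|\EE_\mu\Phi_M-\EE_\nu\Phi_M\|.
\]
In particular, $\mu\mapsto\EE_\mu\Phi$ is injective.
\item \textbf{(Optimal exponent)} There are finitely supported $\mu,\nu$ with $\EE_\mu\Phi_m=\EE_\nu\Phi_m$ for all $m\le M$ and $\mathcal W_1(\mu,\nu)\ge1/(6\sqrt M)$. On the union of their supports, some $1$-Lipschitz function has uniform distance at least $1/(12\sqrt M)$ from every linear functional of $(\Phi_0,\ldots,\Phi_M)$.
\end{enumerate}
\end{Thm}

\begin{proof}
\emph{Point (1).} Constants are functionals of $\Phi_M$ by Lemma~\ref{lem:word}, and $\Bars$ has diameter $1/2$. By enlarging $C$, we may therefore assume that $M$ is large. Put
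\[
s=2\log M,\quad n=\lfloor\sqrt{M\log M}\rfloor,\quad D=(L+1)n,\quad J=\Big\lfloor\frac M{D+1}\Big\rfloor,\quad M'=J(D+1)-1,
\]
with $L$ as in Lemma~\ref{lem:tails}. Then $L=O(\log M)$, $D=O(\sqrt M(\log M)^{3/2})$ and $M/2-1\le M'\le M$. Let $(c_a)$ be the estimator of that lemma, symmetrized in its $D$ arguments.

Landscapes embed $(\Bars,\dL)$ isometrically in the set of all functions $\NN_0\times[0,1]\to[0,1]$ with the supremum distance. Extend $f$ to this set by McShane's formula and truncate, so that the extension is $1$-Lipschitz with the same supremum norm. For outcomes $\mathbf a=(a_1,\ldots,a_J)$, let $\Lambda_{\mathbf a}$ be the function which equals the sequence $a_j$ on the $j$-th of $J$ equal subintervals of $[0,1]$. Cut a word $w$ of length $M'$ into blocks $w^1,\ldots,w^J$ of length $D$, separated by single letters, and define
\[
g(w)=\sum_{\mathbf a}f(\Lambda_{\mathbf a})\prod_{j=1}^Jc_{a_j}(w^j).
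\]
The sum converges absolutely, and $|g|\le12^M\|f\|_\infty$.

Fix $B$ and take $w=W_{M'}(B)$. Let $\tau_j=t_{j(D+1)}$ for $0<j<J$ be the times of the separating letters, and let $\tau_0=0$, $\tau_J=1$. Given $\tau$, the blocks are independent, and the times in block $j$ are the order statistics of $D$ uniform points of $(\tau_{j-1},\tau_j)$. Up to their order, the letters of block $j$ are therefore independent with law
\[
\bar\pi_j=\frac1{\tau_j-\tau_{j-1}}\int_{\tau_{j-1}}^{\tau_j}\pi_t\,\mrd t.
\]
Since the $c_a$ are symmetric, we obtain
\[
\EE\big[g(W_{M'}(B))\,\big|\,\tau\big]=\sum_{\mathbf a}f(\Lambda_{\mathbf a})\prod_{j=1}^JP_{\bar\pi_j}(a_j).
\]
The right side is an average of $f(\Lambda_{\mathbf a})$ with respect to a probability distribution. Outside an event of probability at most $10nJe^{-s}$, each $a_j$ is within $201Ls/n$ of the tail sequence of $\bar\pi_j$. The $k$-th tail of $\bar\pi_j$ is the average of the $1$-Lipschitz function $\lambda_k$ over $(\tau_{j-1},\tau_j)$. It differs from $\lambda_k(t)$ by at most $1/J+\max_i|\tau_i-i/J|$ when $t$ lies in the $j$-th subinterval. On the exceptional event we bound the distance from $\Lambda_{\mathbf a}$ to the landscape by $1$. Hence
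\begin{equation}\label{eq:error}
|\EE g(W_{M'}(B))-f(B)|\le\frac{201Ls}n+10nJe^{-s}+\frac1J+\EE\max_i\Big|\tau_i-\frac iJ\Big|.
\end{equation}

By the Dvoretzky--Kiefer--Wolfowitz inequality~\cite{Massart}, the uniform deviation $\Delta$ of the empirical distribution function of $M'$ uniform points satisfies $\mathbb P(\Delta>x)\le2e^{-2M'x^2}$. Since $i/J=i(D+1)/(M'+1)$, the last term of \eqref{eq:error} is at most $\EE\Delta+1/M'\le3/\sqrt{M'}$. The second term is at most $10/M$. The first and third are $O((\log M)^{3/2}M^{-1/2})$. None of these bounds depends on $B$.

Deleting $M-M'$ letters of $W_M(B)$ at uniformly chosen positions produces a copy of $W_{M'}(B)$. We may thus take $\ell(w)$ to be $M!$ times the average of $g$ over all such deletions from $w$. The last assertion of (1) holds because a bounded uniformly continuous $f$ is the uniform limit, as $N\to\infty$, of the Lipschitz functions $\inf_{B'}\{f(B')+N\dL(\cdot,B')\}$.

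\emph{Point (2).} Subtracting a constant from a $1$-Lipschitz $f$, we may assume $\|f\|_\infty\le1/2$. Now integrate the estimate of (1) against $\mu$ and $\nu$. Injectivity follows on letting $M\to\infty$.

\emph{Point (3).} Let $N=\lfloor\sqrt M\rfloor+1$ and $\delta=1/(3N)\ge1/(6\sqrt M)$. Divide $(0,\frac13]\times[\frac23,1)$ into $N^2>M$ squares $Z=(b',b'']\times[d',d'')$ of side $\delta$. For $\xi\in\{0,1\}^{N^2}$, let $B_\xi$ contain two bars for each square, namely
\[
[b',d'),\ [b'',d'')\ \text{ if }\xi_Z=0,\qquad [b',d''),\ [b'',d')\ \text{ if }\xi_Z=1 .
\]
The definition of the rank function gives $r_{B_\xi}=r_{B_0}+\sum_Z\xi_Z\one_Z$. The squares are disjoint, so at any point $r_{B_\xi}$ depends on at most one bit of $\xi$. By \eqref{eq:rank},
\[
\lambda_k^{B_\xi}(t)=\int_0^1\one\big[r_{B_\xi}(t-y,t+y)\ge k\big]\,\mrd y
\]
is an affine function of $\xi$. Thus $\Phi_m(B_\xi)$ is a polynomial in $\xi$ of degree at most $m$, and $\sum_\xi(-1)^{|\xi|}\Phi_m(B_\xi)=0$ for $m<N^2$. Let $\mu$ and $\nu$ be the laws of $B_\xi$ for $\xi$ uniform of even and of odd weight, respectively. Their expected features agree up to level $M$.

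Suppose $\xi_Z=1$ and $\xi'_Z=0$. The function $r_{B_0}$ is constant on $Z$, say equal to $k-1$. With $t=(b''+d')/2$ and $y_0=(d'-b'')/2$, the point $(t-y,t+y)$ lies in $Z$ for $y_0\le y<y_0+\delta$. So \eqref{eq:rank} gives $\lambda_k^{B_\xi}(t)\ge y_0+\delta$ and $\lambda_k^{B_{\xi'}}(t)\le y_0$. The barcodes $B_\xi$ are therefore $\delta$-separated, and $f=\dL(\cdot,\supp\nu)$ satisfies $\int f\,\mrd(\mu-\nu)\ge\delta$. Every functional of level at most $M$ has the same mean under $\mu$ and $\nu$, so it differs from $f$ by at least $\delta/2$ at some $B_\xi$.
\end{proof}

\subsection{The choice of metric, norm and embedding}
The distance $\dL$ in Theorem~\ref{thm:main} cannot be replaced by the bottleneck distance, even at the cost of the rate.

\begin{Prop}\label{prop:bottleneck}
There is a function $f$, $1$-Lipschitz for $\db$, whose uniform distance on $\Bars$ from $\langle\Phi,\ell\rangle$ is at least $1/12$ for every $\ell\in\bigoplus_m(V^{\otimes m})'$.
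\end{Prop}

\begin{proof}
Let $f$ be the bottleneck distance to the set of barcodes whose bars all end at $1$. Let $B_N$ be a barcode of this kind whose births form a Poisson process of intensity $N$ on $[0,1)$, and let $B_N^+$ be $B_N$ with the bar $[\frac13,\frac23)$ added. Then $f(B_N)=0$ and $f(B_N^+)=1/6$. It suffices to show that $\|\EE\Phi_m(B_N)-\EE\Phi_m(B_N^+)\|\to0$ for each $m$ as $N\to\infty$.

By \eqref{eq:rank}, we may realize the letters of $W_m(B)$ as $r_B(u_i,v_i)$, where $(u_i,v_i)=(t_i-y_i,t_i+y_i)$ and the $y_i$ are independent and uniform on $[0,1]$. Condition on these points. Letters with $u_i\le0$ or $v_i\ge1$ vanish for both barcodes. The remaining $u_i$ are almost surely distinct points of $(0,1)$; list their letters by increasing $u_i$. For $B_N$, the first of these letters and the successive differences are independent Poisson variables whose means tend to infinity. Passing to $B_N^+$ shifts each of these variables by a fixed element of $\{-1,0,1\}$. The total variation distance between a Poisson law and its unit shift tends to zero with growing mean. Dominated convergence and Lemma~\ref{lem:word} finish the proof.
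\end{proof}

\begin{Rem}\label{rem:norm}
Let $B_j$ consist of $j$ copies of $[0,1)$. The assignment $f(B_j)=(-1)^j/4$ extends to a $1$-Lipschitz function. A finite-level functional which is continuous for the $\ell^\infty$ norm takes at $B_j$ the value of a fixed continuous polynomial on $c_0$ at $e_1+\cdots+e_j$. On the unit ball, such a polynomial is a uniform limit of polynomials in finitely many coordinates~\cite{Pel}, so these values converge. The stronger norm of $V$ is thus needed in Theorem~\ref{thm:main}. On a compact set $K$ the distinction disappears. Indeed $\Phi_M(K)$ is compact in $\ell^1$, so $\ell$ can be restricted to finitely many words with arbitrarily small error. This recovers the universality statement of~\cite{CNO} for this embedding on $\dL$-compact sets.
\end{Rem}

\begin{Rem}
Uniform universality cannot hold for every persistence path embedding. For the Betti embedding of~\cite{CNO}, a finite-level functional evaluated at $B_j$ is a polynomial in $j$, and hence is either constant or unbounded.
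\end{Rem}

\section{Truncated kernels}

We now lift the paths by a Gaussian non-linearity, following~\cite{KO} and~\cite[Sec.~5.1]{CNO}. To handle all barcodes with one kernel, we weight the landscape functions as in~\cite{Bub20}. Fix $\alpha_k>0$ with $A^2=\sum_{k\ge0}\alpha_k^2<\infty$, and put $|x|^2=\sum_k\alpha_k^2x_k^2$. The cube $Q=[0,1]^{\NN_0}$ is compact for this norm. Let $H$ be the reproducing kernel Hilbert space of $\kappa(x,x')=e^{-|x-x'|^2/2}$ on $Q$, and let $\varphi(x)=\kappa(x,\cdot)$. Besides $\iota_\ilsc$, we consider the time-augmented landscape
\[
\iota_\lsc(B)(t)=(t,\lambda_1(t),\lambda_2(t),\ldots).
\]
Both paths start at $0$ and stay in $Q$.

\begin{Def}
For $\bullet\in\{\lsc,\ilsc\}$, let $\Psi^\bullet_j(B)=\Sig_j(\varphi\circ\iota_\bullet(B))$, an element of the Hilbert tensor power $H^{\otimes j}$. The \textbf{truncated kernel} is
\[
k_M^\bullet(B,B')=\sum_{j=0}^M\langle\Psi^\bullet_j(B),\Psi^\bullet_j(B')\rangle .
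\]
Its reproducing kernel Hilbert space $\calH^\bullet_M$ consists of the functions $\sum_{j\le M}\langle\Psi_j^\bullet,\ell_j\rangle$ with $\ell_j\in H^{\otimes j}$.
\end{Def}

On $\Bars_n$, the choice $\alpha_0=\cdots=\alpha_n$ gives the usual Gaussian lift on $\RR^{n+1}$. The features $\Psi^\bullet_j$ are bounded and Lipschitz on all of $(\Bars,\dL)$. To see this, note that $\varphi$ is $1$-Lipschitz, so the lifted paths $z,z'$ of $B,B'$ have length at most $A$ and uniform distance at most $A\,\dL(B,B')$. It then suffices to integrate by parts in the telescoping identity
\[
\Sig_j(z)-\Sig_j(z')=\sum_{i=0}^{j-1}\int_0^1\Sig_i(z|_{[0,t]})\otimes\mrd(z-z')(t)\otimes\Sig_{j-1-i}(z'|_{[t,1]}).
\]

\subsection{From tensors to marginals}
Let $\sigma$ be a finite signed Borel measure on $\Bars$. We say that its \emph{$p$-point marginals vanish for $\iota$} if, for all $t_1,\ldots,t_p\in[0,1]$, its image under $B\mapsto(\iota(B)(t_1),\ldots,\iota(B)(t_p))$ is zero. For $p=0$ this means $\sigma(\Bars)=0$.

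\begin{Lem}\label{lem:marginals}
If $\sigma$ annihilates $\calH_M^\bullet$, then its $\lfloor M/2\rfloor$-point marginals vanish for $\iota_\bullet$. If $\bullet=\ilsc$, then its $\lfloor M/4\rfloor$-point marginals also vanish for $\iota_\lsc$.
\end{Lem}

\begin{proof}
Let $\rho(x)=e^{-|x|^2/2}$. Expanding $\kappa(x,x')=\rho(x)\rho(x')\exp(\sum_k\alpha_k^2x_kx_k')$ in monomials shows that $\rho P\in H$ for every polynomial $P$ in finitely many coordinates. Write $x(t)=\iota_\bullet(B)(t)$. For $g,h\in H$, the reproducing property gives
\[
\int_0^1g(x(t))\,\mrd h(x(t))=g(0)\langle\Psi^\bullet_1(B),h\rangle+\langle\Psi^\bullet_2(B),g\otimes h\rangle .
\]
Since $x_0(t)=t$, along the path we have
\[
\rho P\,\mrd(\rho x_0)-\rho Px_0\,\mrd\rho=\rho^2P\,\mrd t .
\]
So $B\mapsto\int_0^1(\rho^2P)(x(t))\,\mrd t$ lies in $\calH_2^\bullet$. By the shuffle identity, a product of $p=\lfloor M/2\rfloor$ such functions lies in $\calH_M^\bullet$. The functions $\rho^2P$ are dense in $C(Q)$, and therefore
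\[
\int\prod_{i=1}^p\Big(\int_0^1F_i(x(t))\,\mrd t\Big)\mrd\sigma=0\qquad\text{for all }F_1,\ldots,F_p\in C(Q).
\]
Multiply $F_i$ by a continuous probability density in the variable $x_0$, and let this density concentrate at $t_i$. Dominated convergence gives $\int\prod_iF_i(x(t_i))\,\mrd\sigma=0$, which proves the first claim.

For the second claim, $\iota_\lsc(B)(t_i)$ is a limit of points of $Q$ whose coordinates $k\ge1$ are difference quotients of $\iota_\ilsc(B)$ at two times. As $2\lfloor M/4\rfloor\le p$, we may test against continuous functions and apply dominated convergence once more.
\end{proof}

\subsection{From marginals to bars}

\begin{Lem}\label{lem:grid}
If the landscapes of $B$ and $B'$ agree at the times $j/(m+1)$, $1\le j\le m$, then $\db(B,B')\le2/(m+1)$.
\end{Lem}

\begin{proof}
Let $\delta=2/(m+1)$. Round births up and deaths down to $\delta\ZZ$, and discard the bars that become empty. Discarded bars have half-length less than $\delta$. For $u<v$ in $\delta\ZZ$, the number of rounded bars containing $[u,v)$ is
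\[
N(u,v)=\#\{[b,d)\in B:b\le u,\ d\ge v\}=\#\Big\{k\ge1:\lambda_k\Big(\frac{u+v}2\Big)\ge\frac{v-u}2\Big\}.
\]
The midpoint $(u+v)/2$ is a multiple of $1/(m+1)$, and landscapes vanish outside $(0,1)$. So these counts are the same for $B$ and $B'$. As in~\cite{CEH}, the multiplicity of the rounded bar $[u,v)$ is
\[
N(u,v)-N(u-\delta,v)-N(u,v+\delta)+N(u-\delta,v+\delta).
\]
The rounded barcodes thus coincide, and matching bars with the same rounding costs at most $\delta$.
\end{proof}

For $\epsilon\ge0$, let $\Bars_{m,\epsilon}$ be the set of barcodes in which at most $m$ bars have half-length greater than $\epsilon$. There is no limit on the number of shorter bars. In particular, $\Bars_{m,0}=\Bars_m$ and $\Bars_{m,1/2}=\Bars$. Let $\Gamma_\epsilon(B)$ be the barcode formed by the bars of $B$ of half-length greater than $\epsilon$.

\begin{Lem}\label{lem:long}
If $\sigma$ is concentrated on $\Bars_{m,\epsilon}$ and its $m$-point marginals vanish for $\iota_\lsc$, then its image under $\Gamma_\epsilon$ is zero.
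\end{Lem}

\begin{proof}
Identify each bar with the apex of its tent, and let $U=\RR\times(\epsilon,\infty)$. Given $F\in C_c^\infty(U)$, extended by zero, define
\[
a=\tfrac12(\partial_tF+\partial_yF),\qquad \tilde a(t,y)=\int_0^ya(t,z)\,\mrd z,\qquad G=a-\partial_t\tilde a .
\]
Then $G$ vanishes for $0\le y\le\epsilon$, and $G\,\mrd t=a\,(\mrd t+\mrd y)-\mrd\tilde a$. Integrate this form along the graph of a tent. The exact term contributes nothing, because $\tilde a$ vanishes at both ends. The other term equals $\mrd F$ on the rising side and zero on the falling side. So the integral is the value of $F$ at the apex. The landscape at time $t$ lists the values of the tents, and $\lambda_{m+1}\le\epsilon$ on $\Bars_{m,\epsilon}$. Hence
\[
\sum_{z\in\Gamma_\epsilon(B)}F(z)=\int_0^1\sum_{k=1}^mG(t,\lambda_k(t))\,\mrd t\qquad(B\in\Bars_{m,\epsilon}).
\]
By Fubini's theorem, $\sigma$ annihilates every product of at most $m$ such sums.

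Let $D_B$ be the counting measure of $\Gamma_\epsilon(B)$ on $U$. We have shown that the finite signed measures $\int D_B^{\otimes j}\,\mrd\sigma(B)$ on $U^j$ vanish for $0\le j\le m$. Thus $\sigma$ annihilates the sum of any bounded Borel function over all $j$-tuples of bars of $\Gamma_\epsilon(B)$. By inclusion--exclusion over coinciding indices, the same holds for sums over $j$-tuples with distinct indices. Finally, for a bounded Borel function $g$ on $\Bars$, M\"obius inversion gives
\[
g(\Gamma_\epsilon(B))=\sum_{E\subseteq\Gamma_\epsilon(B)}\ \sum_{E'\subseteq E}(-1)^{|E\setminus E'|}g(E'),
\]
where repeated bars are treated as distinct elements. Grouping the terms by $j=|E|\le m$ expresses the right side through sums of the kind just considered. Its integral against $\sigma$ is therefore zero.
\end{proof}

\subsection{Universality at finite level}
Two probability measures have the same \emph{kernel mean} if their difference annihilates $\calH_M^\bullet$. On a compact set $K$, the kernel is \emph{universal} if $\calH_M^\bullet$ is dense in $C(K)$, and \emph{characteristic} if probability measures on $K$ are determined by their kernel means.

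\begin{Thm}\label{thm:kernel}
Let $M\ge0$ and $\epsilon\ge0$. Put $m=\lfloor M/2\rfloor$ if $\bullet=\lsc$ and $m=\lfloor M/4\rfloor$ if $\bullet=\ilsc$, and let $\eta=\min\{\epsilon,2/(m+1)\}$.
\begin{enumerate}
\item \textbf{(Universal)} If $K\subset\Bars_{m,\epsilon}$ is $\db$-compact and $f:K\to\RR$ is $1$-Lipschitz for $\db$, then
\[
\inf_{g\in\calH_M^\bullet}\ \sup_{B\in K}|f(B)-g(B)|\le\eta/2 .
\]
\item \textbf{(Characteristic)} Any two Borel probability measures on $\Bars_{m,\epsilon}$ with the same kernel mean have a coupling under which $\db\le\eta$ almost surely.
\item \textbf{(Optimal)} Let $p=\lfloor M/2\rfloor$. Suppose that $0<\epsilon\le\frac1{2(p+1)}$ if $\bullet=\lsc$, and that $0<\epsilon\le\frac1{4(p+1)}$ if $\bullet=\ilsc$. Then there are finitely supported probability measures on $\Bars_{p+1}\cap\Bars_{0,\epsilon}$ which have the same kernel mean and whose supports lie at bottleneck distance $\epsilon$. On the union of the supports, some $1$-Lipschitz function has uniform distance at least $\epsilon/2$ from $\calH_M^\bullet$.
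\end{enumerate}
In particular, for $\bullet=\lsc$ and $\epsilon\le1/(2m+2)$ the bounds in \textup{(1)} and \textup{(2)} are attained.
\end{Thm}

\begin{proof}
We begin with Point (2). If $\mu$ and $\nu$ have the same kernel mean, then by Lemma~\ref{lem:marginals} the $m$-point marginals of $\mu-\nu$ vanish for $\iota_\lsc$. If $\eta=\epsilon$, let $\Gamma=\Gamma_\epsilon$. Otherwise, let $\Gamma$ record the landscape at the times $j/(m+1)$, $1\le j\le m$. The measures $\mu$ and $\nu$ have the same image under $\Gamma$, by Lemma~\ref{lem:long} in the first case and directly in the second. The fibres of $\Gamma$ have bottleneck diameter at most $\eta$, by leaving the short bars unmatched in the first case and by Lemma~\ref{lem:grid} in the second. Disintegrate $\mu$ and $\nu$ over their common image and take the product measure on each fibre. This is the required coupling.

For Point (1), suppose that the infimum is positive. By the Hahn--Banach and Riesz theorems, it equals $\int f\,\mrd\sigma$ for a signed measure $\sigma$ on $K$ of total variation $1$ which annihilates $\calH_M^\bullet$. Constants belong to $\calH_M^\bullet$, so $\sigma=(\mu-\nu)/2$ for probability measures $\mu,\nu$ with the same kernel mean. Point (2) gives $\int f\,\mrd\sigma\le\eta/2$.

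For Point (3), divide $[0,1]$ into equal windows $I_0,\ldots,I_p$. For $\xi\in\{0,1\}^{p+1}$ we build a barcode $B_\xi$ from bars of half-length $\epsilon$. If $\xi_j=1$, put a bar at the left end of $I_j$. If $\xi_j=0$, leave $I_j$ empty when $\bullet=\lsc$, and put a bar at its right end when $\bullet=\ilsc$. Of any two distinct barcodes of this family, one contains a bar which is disjoint from all bars of the other. Their bottleneck distance is therefore $\epsilon$.

The value of $\iota_\bullet(B_\xi)$ at the endpoints of the windows does not depend on $\xi$. For $\bullet=\ilsc$, this is because every window contains a tent of the same area. The restriction of the path to $I_j$ depends only on $\xi_j$; let $T_j^{\xi_j}$ be the signature of its lift by $\varphi$. Chen's identity gives
\[
\sum_\xi(-1)^{|\xi|}\Psi^\bullet(B_\xi)=(T_0^0-T_0^1)\otimes\cdots\otimes(T_p^0-T_p^1).
\]
Each factor vanishes at levels $0$ and $1$, since the two paths have the same endpoints. The product thus vanishes at all levels below $2p+2$, and $2p+2>M$. So the laws $\mu,\nu$ of $B_\xi$, for $\xi$ uniform of even and of odd weight, have the same kernel mean. The function $f=\db(\cdot,\supp\nu)$ satisfies $\int f\,\mrd(\mu-\nu)=\epsilon$, which gives the bound $\epsilon/2$.
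\end{proof}

\begin{Cor}\label{cor:threshold}
Let $n,N,M\ge1$.
\begin{enumerate}
\item On $\Bars_n$, the kernel $k^\lsc_M$ is universal if and only if it is characteristic, and this happens if and only if $M\ge2n$. The kernel $k^\ilsc_M$ has both properties if $M\ge4n$, and neither if $M<2n$.
\item For either kernel, the supremum of the error in Theorem~\ref{thm:kernel}\textup{(1)}, over all compact $K\subset\Bars$ and all $1$-Lipschitz $f$, lies between $1/(4M+8)$ and $4/(M+1)$.
\item Either kernel distinguishes all probability measures on $\Bars$ with at most $N$ atoms if and only if $2^{\lfloor M/2\rfloor}>N$.
\end{enumerate}
\end{Cor}

\begin{proof}
Let $p=\lfloor M/2\rfloor$. The positive statements in (1) are the case $\epsilon=0$ of Theorem~\ref{thm:kernel}, as Lipschitz functions are dense in $C(\Bars_n)$. If $M<2n$, then $p+1\le n$, and the examples of Theorem~\ref{thm:kernel}(3) lie in $\Bars_n$. For (2), take $\epsilon=1/2$ in Theorem~\ref{thm:kernel}(1) and $\epsilon=1/(4p+4)$ in Theorem~\ref{thm:kernel}(3).

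For (3), the measures constructed in the proof of Theorem~\ref{thm:kernel}(3) have $2^p$ atoms each, which proves necessity. Conversely, a non-zero finitely supported $\sigma$ whose $p$-point marginals vanish for $\iota_\bullet$ has at least $2^{p+1}$ atoms. This follows from the halving argument familiar from Reed--Muller codes. For $p=0$ the total mass is zero, so there are at least two atoms. For $p\ge1$, choose $t$ such that $\iota_\bullet(B)(t)$ is not constant on the atoms, and keep only the atoms on which it takes its least frequent value. At most half of the atoms remain, and the $(p-1)$-point marginals of the restricted measure vanish, so induction applies. By Lemma~\ref{lem:marginals}, two distinct measures with at most $N$ atoms and the same kernel mean thus force $2N\ge2^{p+1}$.
\end{proof}

\section{Conclusion}

For time-augmented landscapes, the learning guarantees of~\cite{CNO} extend in two directions.
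\begin{description}
\item[No compactness] A single functional of level $M$ approximates a given $\dL$-Lipschitz function on all barcodes at once. The worst-case error is $M^{-1/2+o(1)}$.
\item[Finitely many levels] With a Gaussian non-linearity, level $2n$ of the landscape signature is exactly what universality on $n$ bars requires. With no bound on the number of bars, the worst-case error on compact sets has order $1/M$, even for bottleneck-Lipschitz functions.
\end{description}
Two gaps remain. We do not know whether a logarithmic factor is needed in Theorem~\ref{thm:main}, and for the integrated landscape we have only located the kernel threshold between $2n$ and $4n$.

{\small
\begin{thebibliography}{99}

\bibitem{ACC} A.~Adcock, E.~Carlsson, and G.~Carlsson. The ring of algebraic functions on persistence bar codes. \emph{Homology Homotopy Appl.}, 18(1):381--402, 2016.

\bibitem{BBCMW} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca, and R.~de~Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48(4):778--797, 2001.

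\bibitem{BHMT} G.~Brassard, P.~H{\o}yer, M.~Mosca, and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemp. Math.}, 305:53--74, 2002.

\bibitem{Bub15} P.~Bubenik. Statistical topological data analysis using persistence landscapes. \emph{J. Mach. Learn. Res.}, 16:77--102, 2015.

\bibitem{Bub20} P.~Bubenik. The persistence landscape and some of its properties. In \emph{Topological Data Analysis}, Abel Symposia 15. Springer, 2020. arXiv:1810.04963.

\bibitem{CDNX} J.~Chang, N.~Duffield, H.~Ni, and W.~Xu. Signature inversion for monotone paths. \emph{Electron. Commun. Probab.}, 22, 2017. arXiv:1612.04454.

\bibitem{CNO} I.~Chevyrev, V.~Nanda, and H.~Oberhauser. Persistence paths and signature features in topological data analysis. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 42(1):192--202, 2020. arXiv:1806.00381.

\bibitem{CO} I.~Chevyrev and H.~Oberhauser. Signature moments to characterize laws of stochastic processes. \emph{J. Mach. Learn. Res.}, 23, 2022. arXiv:1810.10971.

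\bibitem{CEH} D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer. Stability of persistence diagrams. \emph{Discrete Comput. Geom.}, 37(1):103--120, 2007.

\bibitem{CKM} S.~Cox, A.~Khedher, and T.~Maessen. Universal approximation by signatures for infinite-dimensional rough paths. arXiv:2603.03058, 2026.

\bibitem{CST} C.~Cuchiero, P.~Schmocker, and J.~Teichmann. Global universal approximation of functional input maps on weighted spaces. \emph{Constr. Approx.}, 63:537--612, 2026.

\bibitem{GHT} V.~Galgano, H.~A. Harrington, and D.~Tolosa. Discrete signature tensors for persistence landscapes. arXiv:2505.02800, 2025.

\bibitem{HSSWZ} B.~Horvath, W.~Su, W.~Su, B.~Wang, and R.~Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.

\bibitem{KO} F.~J. Kir\'aly and H.~Oberhauser. Kernels for sequentially ordered data. \emph{J. Mach. Learn. Res.}, 20, 2019. arXiv:1601.08169.

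\bibitem{LCL} T.~J. Lyons, M.~Caruana, and T.~L\'evy. \emph{Differential equations driven by rough paths}. Lecture Notes in Mathematics 1908. Springer, 2007.

\bibitem{Massart} P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18(3):1269--1283, 1990.

\bibitem{MP} M.~Minsky and S.~Papert. \emph{Perceptrons}. MIT Press, 1969.

\bibitem{Pel} A.~Pe{\l}czy\'nski. A property of multilinear operations. \emph{Studia Math.}, 16:173--182, 1957.

\bibitem{PMK} J.~A. Perea, E.~Munch, and F.~A. Khasawneh. Approximating continuous functions on persistence diagrams using template functions. \emph{Found. Comput. Math.}, 23, 2023. arXiv:1902.07190.

\end{thebibliography}}

\end{document}
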